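\documentclass{amsproc}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\large\bf Boundary controllability of waves on a finite tree:\\
a proof by one ordinary differential equation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\footnotesize{\bf Abstract.}
Consider the wave equation on a finite metric tree whose density is
positive and $C^1$ on each closed edge. Avdonin and Mikhaylov showed
that $L_2$ Dirichlet controls at the boundary vertices make it exactly
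controllable in a time equal to the optical diameter. They also showed
that one boundary vertex may be kept fixed, if the time is twice the
largest optical distance from that vertex. We give a short constructive
proof of both statements. The Fourier transform of the control is the
boundary value of the solution of a linear $2\times2$ ordinary
differential equation, integrated outward from one point of the tree.
This is verified by successive approximations and one integration by
parts. The construction also gives, on the same trees and in any positive
time, null controllability of the heat equation and exact controllability
of the Schr\"odinger equation with complex controls.}

\vskip2mm
\noindent{\footnotesize{\bf Classification Numbers:}\quad
93B05, 35L05, 35R02, 34B45}

\section{Introduction.}

A finite tree of strings can be steered to any state by moving all of its
ends, or all except one. Avdonin and Mikhaylov \cite{AM} established this
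for non-homogeneous strings of class $C^1$, with $L_2$ controls and with
explicit control times. Their main theorem concerns control from the
whole boundary, in a time equal to the optical diameter of the tree.

Results of this kind have been proved in three ways. The first is to
derive an observability inequality for the adjoint equation and to pass
to controllability by duality. The inequality is carried from edge to
edge by multipliers, sidewise energy estimates or d'Alembert's formula.
This is the approach of Schmidt \cite{S}, of Lagnese, Leugering and
Schmidt \cite{LLS}, and of D\'ager and Zuazua \cite{DZ}; Ammari, Duca,
Joly and Le Balc'h \cite{ADJL} recently applied it to internal controls.
The second way is that of \cite{AM}. The shape and the velocity are first
controlled separately, by the propagation of singularities technique of
Belishev and Vakulenko \cite{B,BV}. The two results are then combined
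through the theory of Riesz bases of vector exponentials \cite{AI}.
Avdonin and Zhao \cite{AZ} gave a constructive version based on
decomposing the tree into paths, and studied the sharp control time; see
\cite{AE} for general graphs. The third way, developed for classical
solutions by Gu and Li \cite{GL} and by Li and Wang \cite{LW}, joins
solutions of forward, backward and sidewise mixed problems.

In this paper we solve the moment problem of \cite{AM} directly. We
encode the prescribed moments in two functions $g,h$ on the tree, choose
a point $\xi$, and integrate the system
\[
p'=izq+g,\qquad q'=iz\rho p-\rho h,\qquad p(\xi)=q(\xi)=0,
\]
away from $\xi$. Here $\rho$ is the density and $z$ is a real parameter.
At a boundary vertex $\gamma$, the function $z\mapsto p(\gamma,z)$ is the
Fourier transform of an $L_2$ function supported in $[-r,r]$, where $r$
is the optical distance from $\xi$ to $\gamma$. An integration by parts
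shows that these $L_2$ functions have the prescribed moments. Placing
$\xi$ at the center of the tree gives the main theorem of \cite{AM}.
Placing it at a boundary vertex gives the theorem with one fixed end.

The whole proof is in Sections \ref{sec:aux} and \ref{sec:wave}. It
treats shape and velocity together and reaches the stated times exactly.
It needs no observability inequality, duality argument or Riesz basis,
and it never follows a wave through its reflections at the vertices.
Sections \ref{sec:heat} and \ref{sec:schr} are supplementary: they deduce
the controllability theorems of \cite{AM} for the heat and Schr\"odinger
equations.

Several of the ideas are borrowed. The reduction to moments is classical
\cite{AI}, and the center of the tree already plays a role in
\cite{BV,AM}. Treating $x$ as the evolution variable underlies all
sidewise arguments, and our Lemma \ref{lem:edge} is a Fourier version of
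the method of characteristics. Woittennek and Mounier \cite{WM} used the
Cauchy problem in $x$, in operational form, in their algebraic study of
networks with constant coefficients. The step we have not found in the
literature is to put the moment data into the right-hand side of such a
Cauchy problem on the tree, so that its boundary values give the control.
The passage from waves to heat is Russell's \cite{R}. For the
Schr\"odinger equation the corresponding implication is known from
Miller \cite{M}, and we obtain it with the usual entire multipliers
(cf.\ \cite{TT}).

We do not address the minimality of the control times, for which see
\cite{AZ}.

\section{Statement of the problems and main results.}

Throughout, $\Omega$ is a compact metric tree with finitely many edges.
Its vertex set is $V$, and its boundary
$\Gamma=\{\gamma_1,\dots,\gamma_m\}$, $m\geqslant2$, consists of the
vertices of degree one. The density $\rho$ is positive and of class $C^1$
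on each closed edge, with no matching condition at the vertices. Vertices
of degree two are allowed, so piecewise $C^1$ densities are included. If
$\pi[x,y]$ is the path from $x$ to $y$, the optical distance and the
optical diameter are
\[
\sigma(x,y)=\int_{\pi[x,y]}\sqrt{\rho}\,|dx|,\qquad
d(\Omega)=\max_{\gamma,\gamma'\in\Gamma}\sigma(\gamma,\gamma').
\]
We write $\HH$ for the real space $L_2(\Omega,\rho\,dx)$.

\subsection{Dirichlet spectral problem.}

For an edge $e$ with an endpoint $v$, let $\partial_ew(v)$ be the
derivative of $w$ along $e$ in the direction of $v$. The matching
conditions are
\begin{equation}\label{match}
w\ \text{is continuous on }\Omega,\qquad
\sum_{e\ni v}\partial_ew(v)=0\quad(v\in V\setminus\Gamma).
\end{equation}
The problem $-w''=\lambda\rho w$ with \eqref{match} and $w|_\Gamma=0$ is
self-adjoint and positive, with compact resolvent. Hence $\HH$ has an
orthonormal basis of real eigenfunctions $\phi_k$, $k\in\N$, with
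eigenvalues $\lambda_k=\omega_k^2$, $\omega_k>0$. Integration by parts
gives
\begin{equation}\label{orth}
\int_\Omega\phi_k'\phi_n'\,dx=\lambda_k\delta_{kn}.
\end{equation}
Put
\[
\alpha_k=\bigl(\partial\phi_k(\gamma)/\omega_k\bigr)_{\gamma\in\Gamma}
\in\R^m,\qquad
\HH_{-1}=\Bigl\{\sum_kb_k\phi_k:\ \{b_k/\omega_k\}\in l_2\Bigr\}.
\]
A dot will denote the bilinear product in $\C^m$.

\subsection{Control from the whole boundary.}

Let $\FF^T_\Gamma=L_2([0,T];\R^m)$. For $f\in\FF^T_\Gamma$ consider
\begin{equation}\label{wave}
\rho u_{tt}=u_{xx}\ \text{ on the edges},\qquad u|_\Gamma=f,\qquad
u|_{t=0}=u_t|_{t=0}=0.
\end{equation}
Here and below, $u(\cdot,t)$ is subject to \eqref{match}. Solutions are
understood in the usual weak sense, in which the equation is tested
against each $\phi_k$ and Green's formula is applied. Thus
$u^f=\sum_kc_k(t)\phi_k$, where
\begin{equation}\label{coef}
\ddot c_k+\lambda_kc_k=-\omega_k\,\alpha_k\cdot f(t),\qquad
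c_k(0)=\dot c_k(0)=0.
\end{equation}
(The sign of the right-hand side is opposite in \cite{AM}, which amounts
to replacing $f$ by $-f$.) The pair $(u^f,u^f_t)$ is known to be
continuous in $t$ with values in $\HH\times\HH_{-1}$; see
\cite[Sec.~2.2]{AM} and the references there. Our proof does not use this
fact, since it identifies every coefficient of the final state.

The following is the main theorem of \cite{AM}.

\begin{theorem}\label{th:wave}
Let $T=d(\Omega)$. Whatever $a\in\HH$ and $b\in\HH_{-1}$ are given, some
$f\in\FF^T_\Gamma$ steers \eqref{wave} to $u^f(\cdot,T)=a$,
$u^f_t(\cdot,T)=b$.
\end{theorem}

The heat and Schr\"odinger systems on $\Omega$ are
\begin{alignat}{3}
\rho u_t-u_{xx}&=0,&\qquad u|_\Gamma&=f,&\qquad u|_{t=0}&=a,
\label{heat}\\
\rho u_t+iu_{xx}&=0,& u|_\Gamma&=f,& u|_{t=0}&=a.\label{schr}
\end{alignat}
Their weak solutions are defined in the same way. For \eqref{schr}, both
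states and controls are complex valued.

\begin{theorem}\label{th:heat}
Given $\tau>0$ and $a\in\HH_{-1}$, some $f\in\FF^\tau_\Gamma$ steers
\eqref{heat} to $u^f(\cdot,\tau)=0$.
\end{theorem}

\begin{theorem}\label{th:schr}
Given $\tau>0$ and $a$ in the complexification of $\HH_{-1}$, some
$f\in L_2([0,\tau];\C^m)$ steers \eqref{schr} to $u^f(\cdot,\tau)=0$.
\end{theorem}

The uncontrolled Schr\"odinger evolution is a unitary group on this
space, so Theorem \ref{th:schr} amounts to exact controllability.

\subsection{Control from a part of the boundary.}

Now let an arbitrary boundary vertex, labelled $\gamma_1$, be kept fixed,
and put $d_1=\max_{\gamma\in\Gamma}\sigma(\gamma_1,\gamma)$.

\begin{theorem}\label{th:wave1}
For $T=2d_1$, the conclusion of Theorem \ref{th:wave} holds with a
control such that $f(\gamma_1,\cdot)=0$.
\end{theorem}

\begin{theorem}\label{th:rest}
In Theorems \ref{th:heat} and \ref{th:schr} the control can be chosen
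with $f(\gamma_1,\cdot)=0$.
\end{theorem}

\section{Auxiliary results.}\label{sec:aux}

For $r\geqslant0$, let $W_r$ be the real Hilbert space of the functions
\[
F(z)=\int_{-r}^{r}e^{izt}\psi(t)\,dt\quad(z\in\R),\qquad
\psi\in L_2([-r,r];\R),
\]
with the norm $\|F\|=\|\psi\|_{L_2}$. Thus $W_0=\{0\}$, and $W_r$ is a
closed subspace of $W_{r'}$ for $r\leqslant r'$. We need two elementary
properties.
\begin{itemize}
\item[(a)] For each $z$, the map $F\mapsto F(z)$ is continuous on $W_r$.
\item[(b)] Multiplication by $e^{isz}$, $s\in\R$, translates $\psi$.
Hence it maps $W_r$ isometrically into $W_{r+|s|}$, and $e^{isz}F$
depends continuously on $(s,F)$.
\end{itemize}

\begin{lemma}\label{lem:edge}
Let $\rho\in C^1[0,l]$ be positive and let $g,h\in L_2(0,l)$ be real.
Let $r_0\geqslant0$ and $r_1=r_0+\int_0^l\sqrt\rho\,dx$. Suppose that,
for each $z\in\R$, the absolutely continuous functions $p(\cdot,z)$,
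$q(\cdot,z)$ satisfy
\begin{equation}\label{ode}
p'=izq+g,\qquad q'=iz\rho p-\rho h.
\end{equation}
If $p(0,\cdot),q(0,\cdot)\in W_{r_0}$, then
$p(l,\cdot),q(l,\cdot)\in W_{r_1}$. Moreover, with $C=C(\rho,l)$,
\[
\|p(l,\cdot)\|+\|q(l,\cdot)\|\leqslant
C\bigl(\|p(0,\cdot)\|+\|q(0,\cdot)\|+\|g\|_{L_2}+\|h\|_{L_2}\bigr).
\]
\end{lemma}

\begin{proof}
Use the variable $s=r_0+\int_0^x\sqrt\rho\in[r_0,r_1]$ and the column
vector $y$ with components $\rho^{1/4}p+\rho^{-1/4}q$ and
$\rho^{1/4}p-\rho^{-1/4}q$. Then \eqref{ode} becomes
$dy/ds=izDy+Qy+\eta$, where
\[
D=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
Q=\frac{\rho'}{4\rho^{3/2}}\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\eta=\begin{pmatrix}\rho^{-1/4}g-\rho^{1/4}h\\
\rho^{-1/4}g+\rho^{1/4}h\end{pmatrix}.
\]
Both $Q$ and $\eta$ are real and independent of $z$; $Q$ is continuous
and $\eta\in L_2$. For each $z$, successive approximations give
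$y=\sum_{n\geqslant0}y_n$ with
\begin{align*}
y_0(s,z)&=e^{iz(s-r_0)D}y(r_0,z)+\int_0^{s-r_0}e^{iztD}\eta(s-t)\,dt,\\
y_{n+1}(s,z)&=\int_{r_0}^{s}e^{iz(s-t)D}Q(t)\,y_n(t,z)\,dt.
\end{align*}
Let $A=\|y(r_0,\cdot)\|+\|\eta\|_{L_2}$, and let $K$ be the maximum of
the operator norm of $Q$. We claim that $y_n(s,\cdot)$ lies in
$W_s^2=W_s\times W_s$, is norm continuous in $s$, and satisfies
\[
\|y_n(s,\cdot)\|\leqslant A\,K^n(s-r_0)^n/n!\,.
\]
For $n=0$, apply (b) to the first term of $y_0$. The components of the
second term are Fourier transforms of shifted or reflected pieces of the
components of $\eta$. These pieces are supported in $[0,s-r_0]$ and
$[r_0-s,0]$, and they vary continuously in $L_2$ with $s$.

If the claim holds for $n$, then by (b) the integrand defining $y_{n+1}$
lies in $W^2_{t+(s-t)}=W_s^2$, is continuous in $(s,t)$, and has norm at
most $K\|y_n(t,\cdot)\|$. By (a) the integral may be taken in $W_s^2$,
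which gives the claim for $n+1$.

So $\sum_ny_n(r_1,\cdot)$ converges in $W_{r_1}^2$, and its sum has norm
at most $Ae^{K(r_1-r_0)}$. By (a) this sum is $y(r_1,\cdot)$.
\end{proof}

\begin{lemma}\label{lem:center}
There is a point $\xi\in\Omega$ with
$\max_{\gamma\in\Gamma}\sigma(\xi,\gamma)=d(\Omega)/2$.
\end{lemma}

\begin{proof}
Choose $\gamma',\gamma''\in\Gamma$ at optical distance $d(\Omega)$, and
let $\xi$ be the optical midpoint of $\pi[\gamma',\gamma'']$. For any
$\gamma\in\Gamma$, one of the paths $\pi[\gamma,\gamma']$,
$\pi[\gamma,\gamma'']$ contains $\xi$, because their union contains
$\pi[\gamma',\gamma'']$. Therefore
$\sigma(\gamma,\xi)+d(\Omega)/2\leqslant d(\Omega)$, with equality for
$\gamma=\gamma'$.
\end{proof}

\section{Proof of Theorems \ref{th:wave} and \ref{th:wave1}.}
\label{sec:wave}

Fix a point $\xi\in\Omega$ and put
\[
r(x)=\sigma(\xi,x),\qquad R=\max_{\gamma\in\Gamma}r(\gamma),\qquad T=2R.
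\]
We look for the control in the form $f(t)=\psi(R-t)$, where
$\psi\in L_2([-R,R];\R^m)$. By \eqref{coef},
\[
\frac{\dot c_k(T)}{\omega_k}+ic_k(T)
=-\alpha_k\cdot\int_0^Te^{i\omega_k(T-t)}f(t)\,dt
=-e^{i\omega_kR}\,\alpha_k\cdot\int_{-R}^Re^{i\omega_kt}\psi(t)\,dt.
\]
The numbers $c_k(T)$ and $\dot c_k(T)$ are real. Hence the state
$a=\sum a_k\phi_k$, $b=\sum b_k\phi_k$ is reached at time $T$ exactly
when
\begin{equation}\label{mom}
\alpha_k\cdot\int_{-R}^Re^{i\omega_kt}\psi(t)\,dt=\mu_k,\qquad k\in\N,
\end{equation}
where $\mu_k=-e^{-i\omega_kR}(b_k/\omega_k+ia_k)$. This sequence is in
$l_2$ for $a\in\HH$, $b\in\HH_{-1}$.

\begin{proposition}\label{prop}
For every complex sequence $\mu\in l_2$, problem \eqref{mom} has a real
solution $\psi=(\psi_\gamma)_{\gamma\in\Gamma}$ such that $\psi_\gamma$
vanishes outside $[-r(\gamma),r(\gamma)]$ and
$\|\psi\|_{L_2}\leqslant C\|\mu\|_{l_2}$, with $C$ independent of $\mu$.
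\end{proposition}

\begin{proof}
If $\xi$ lies inside an edge, regard it as a vertex of degree two; this
does not change the $\phi_k$. Orient all edges away from $\xi$, and let a
prime denote the derivative in that direction. Since $\Omega$ is a tree,
every vertex other than $\xi$ has exactly one incoming edge.

\smallskip
\emph{The data.} Put
\[
g=\sum_k(\re\mu_k)\,\frac{\phi_k'}{\omega_k},\qquad
h=\sum_k(\im\mu_k)\,\phi_k.
\]
By \eqref{orth}, these are orthonormal expansions in $L_2(\Omega,dx)$ and
in $\HH$ respectively. So $g$ and $h$ are real,
$\|g\|^2_{L_2}+\|h\|^2_{\HH}=\|\mu\|^2_{l_2}$, and
\begin{equation}\label{data}
\int_\Omega\bigl(g\phi_k'+i\omega_k\rho h\phi_k\bigr)\,dx=\omega_k\mu_k.
\end{equation}

\emph{The construction.} For each $z\in\R$, solve \eqref{ode} edge after
edge. On the edges leaving $\xi$, start from $(0,0)$. If the solution
arrives at an inner vertex with the value $(p,q)$, and $n$ edges leave
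that vertex, start on each of them from $(p,q/n)$. Thus $p$ is continuous
on $\Omega$, and the outgoing values of $q$ add up to the incoming one.

Applying Lemma \ref{lem:edge} to the successive edges of
$\pi[\xi,\gamma]$, we get $p(\gamma,\cdot)\in W_{r(\gamma)}$ for every
$\gamma\in\Gamma$. This means that
\begin{equation}\label{control}
p(\gamma,z)=\int_{-r(\gamma)}^{r(\gamma)}e^{izt}\psi_\gamma(t)\,dt
\end{equation}
with a real function $\psi_\gamma$, which we extend by zero. The lemma
also gives $\|\psi_\gamma\|_{L_2}\leqslant C\|\mu\|_{l_2}$.

\smallskip
\emph{The verification.} Take $z=\omega_k$. From \eqref{ode} and
$\phi_k''=-\omega_k^2\rho\phi_k$ we obtain, on each edge,
\[
\bigl(p\,\phi_k'-i\omega_k\,q\,\phi_k\bigr)'
=g\phi_k'+i\omega_k\rho h\phi_k .
\]
Integrate this over all the edges. There is no contribution from $\xi$,
where $p=q=0$. At any other inner vertex, the terms $p\phi_k'$ cancel
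because $p$ is continuous and $\phi_k$ satisfies \eqref{match}. The terms
$q\phi_k$ cancel there because $\phi_k$ is continuous and the total of
$q$ is conserved. On $\Gamma$ we have $\phi_k=0$. In view of
\eqref{data}, what remains is
\[
\sum_{\gamma\in\Gamma}p(\gamma,\omega_k)\,\partial\phi_k(\gamma)
=\omega_k\mu_k .
\]
By \eqref{control}, this is \eqref{mom}.
\end{proof}

For the point $\xi$ of Lemma \ref{lem:center} we have $T=2R=d(\Omega)$,
and Theorem \ref{th:wave} follows. For $\xi=\gamma_1$ we have $T=2d_1$
and $r(\gamma_1)=0$, so that $f(\gamma_1,\cdot)=0$. This is Theorem
\ref{th:wave1}. \qed

\begin{remark}
The proof allows any point $\xi$, and the control at $\gamma$ acts only
while $|t-R|\leqslant\sigma(\xi,\gamma)$.
\end{remark}

\begin{remark}
If $\rho$ is constant on each edge, then $Q=0$ and $y=y_0$ in Lemma
\ref{lem:edge}, so the control is given by a finite formula in $g$ and
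$h$. For instance, for $\Omega=[0,l]$, $\rho=1$, $\xi=0$, one finds at
the end $x=l$
\[
\psi(t)=\tfrac12\bigl(g(l-|t|)-\operatorname{sgn}(t)\,h(l-|t|)\bigr),
\qquad |t|\leqslant l.
\]
\end{remark}

\section{Proof of Theorem \ref{th:heat}.}\label{sec:heat}

In this section and the next we take $\xi=\gamma_1$. All the controls
constructed will vanish at $\gamma_1$, so Theorem \ref{th:rest} is proved
along with Theorems \ref{th:heat} and \ref{th:schr}. Both proofs use the
following three facts.

First, for every complex $\beta\in l_2$ there is an entire function
$G_\beta:\C\to\C^m$, with zero $\gamma_1$-component, such that
\begin{equation}\label{G}
\alpha_k\cdot G_\beta(\lambda_k)=\beta_k\quad(k\in\N),\qquad
|G_\beta(\zeta)|\leqslant C\|\beta\|_{l_2}\,e^{R|\im\sqrt\zeta|}.
\end{equation}
For real $\beta$, apply Proposition \ref{prop} with $\mu=\beta$, put
$G_\beta(\zeta)=\int_{-R}^R\cos(t\sqrt\zeta)\,\psi(t)\,dt$, and take the
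real part of \eqref{mom}. In general put
$G_\beta=G_{\re\beta}+iG_{\im\beta}$.

Second, let $\varepsilon_n=\varepsilon n^{-3/2}$, with $\varepsilon>0$ so
small that $\delta=\sum_n\varepsilon_n<\min(1,\tau/2)$. The classical
product
\[
M(\zeta)=\prod_{n\geqslant1}
\frac{\sin\varepsilon_n\zeta}{\varepsilon_n\zeta}
\]
is entire, and for some $c>0$
\begin{equation}\label{M}
|M(\zeta)|\leqslant e^{\delta|\zeta|}\quad(\zeta\in\C),\qquad
|M(\zeta)|\leqslant2e^{-c|\zeta|^{2/3}}\quad(\zeta\in\R).
\end{equation}
The first bound follows from $|\sin w|\leqslant|w|e^{|w|}$. For the
second, note that on $\R$ all factors have modulus at most $1$, and those
with $n\leqslant(\varepsilon|\zeta|/2)^{2/3}$ have modulus at most $1/2$.
Also, $M\geqslant1$ on the imaginary axis, and
$M\geqslant1-\sum_n\varepsilon_n^2/6\geqslant5/6$ on $[0,1]$.

Third, we use the Paley--Wiener theorem \cite[Theorem 19.3]{Ru}: an
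entire function that is $O(e^{\tau|\zeta|/2})$ on $\C$ and square
integrable on $\R$ has the form
\[
\widetilde f(\zeta)=\int_0^\tau e^{-i\zeta(t-\tau/2)}f(t)\,dt,
\qquad f\in L_2(0,\tau).
\]

For the system \eqref{heat}, the coefficients of $u^f$ satisfy
$\dot c_k+\lambda_kc_k=-\omega_k\,\alpha_k\cdot f$ and $c_k(0)=a_k$.
Hence $u^f(\cdot,\tau)=0$ is equivalent to
\begin{equation}\label{momheat}
\alpha_k\cdot\widetilde f(i\lambda_k)=\nu_k,\qquad
\nu_k=e^{-\lambda_k\tau/2}a_k/\omega_k,\qquad k\in\N.
\end{equation}
The sequence $\beta_k=\nu_k/M(i\lambda_k)$ is in $l_2$. By \eqref{G} and
\eqref{M}, the Paley--Wiener theorem applies to each component of
$G_\beta(-i\zeta)M(\zeta)$. So this function equals $\widetilde f$ for
some $f\in L_2([0,\tau];\C^m)$, and \eqref{momheat} holds. The kernels
and the data in \eqref{momheat} are real, so $\re f$ is also a solution.
\qed

\section{Proof of Theorem \ref{th:schr}.}\label{sec:schr}

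For \eqref{schr} we have
$\dot c_k-i\lambda_kc_k=i\omega_k\,\alpha_k\cdot f$ and $c_k(0)=a_k$.
The condition $u^f(\cdot,\tau)=0$ now reads
\begin{equation}\label{momschr}
\alpha_k\cdot\widetilde f(\lambda_k)=\nu_k,\qquad
\nu_k=ie^{i\lambda_k\tau/2}a_k/\omega_k,\qquad k\in\N,
\end{equation}
and $\nu\in l_2$. We treat each unit interval of the spectrum separately.
For $j=0,1,2,\dots$, let $\beta^j_k=\nu_k/M(\lambda_k-j)$ if
$\lambda_k\in[j,j+1)$, and $\beta^j_k=0$ otherwise. Since
$M\geqslant5/6$ on $[0,1]$, we have $\sum_j\|\beta^j\|^2_{l_2}<\infty$.
Put
\[
F_j(\zeta)=G_{\beta^j}(\zeta)\,M(\zeta-j).
\]
Then $\alpha_k\cdot F_j(\lambda_k)$ equals $\nu_k$ if
$\lambda_k\in[j,j+1)$, and vanishes otherwise.

For real $\zeta$ we have $|\im\sqrt\zeta|\leqslant|\zeta-j|^{1/2}$. Hence
\eqref{G} and \eqref{M} give
\[
|F_j(\zeta)|\leqslant C\|\beta^j\|_{l_2}(1+|\zeta-j|)^{-2},
\qquad\zeta\in\R,
\]
with $C$ independent of $j$. Each $F_j$ is also $O(e^{\tau|\zeta|/2})$ on
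$\C$, so $F_j=\widetilde f_j$ with $f_j\in L_2([0,\tau];\C^m)$. The sum
$\sum_j(1+|\zeta-j|)^{-2}$ is bounded on $\R$. By Plancherel's theorem
and the Cauchy--Schwarz inequality, for any finite set $J$,
\[
\Bigl\|\sum_{j\in J}f_j\Bigr\|_{L_2}^2
\leqslant C'\int_\R\sum_{j\in J}
\frac{\|\beta^j\|^2_{l_2}}{(1+|\zeta-j|)^2}\,d\zeta
=2C'\sum_{j\in J}\|\beta^j\|^2_{l_2}.
\]
Therefore $f=\sum_jf_j$ converges in $L_2([0,\tau];\C^m)$, and it solves
\eqref{momschr}. \qed

\begin{thebibliography}{99}

\bibitem{ADJL} K. Ammari, A. Duca, R. Joly and K. Le Balc'h,
\emph{The graph geometric control condition}, arXiv:2503.18864.

\bibitem{AE} S. A. Avdonin and J. K. Edward, \emph{Exact controllability
for wave equation on general quantum graphs with non-smooth controls},
arXiv:2301.10269.

\bibitem{AI} S. A. Avdonin and S. A. Ivanov, \emph{Families of
Exponentials}, Cambridge University Press, 1995.

\bibitem{AM} S. Avdonin and V. Mikhaylov, \emph{Controllability of
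partial differential equations on graphs}, Appl. Math. (Warsaw)
\textbf{35} (2008), 379--393; posted on arXiv in May 2025.

\bibitem{AZ} S. Avdonin and Y. Zhao, \emph{Exact controllability of the
1-D wave equation on finite metric tree graphs}, Appl. Math. Optim.
\textbf{83} (2021), 2303--2326.

\bibitem{B} M. I. Belishev, \emph{Boundary spectral inverse problem on a
class of graphs (trees) by the BC method}, Inverse Problems \textbf{20}
(2004), 647--672.

\bibitem{BV} M. I. Belishev and A. F. Vakulenko, \emph{Inverse problems
on graphs: recovering the tree of strings by the BC-method}, J. Inverse
Ill-Posed Probl. \textbf{14} (2006), 29--46.

\bibitem{DZ} R. D\'ager and E. Zuazua, \emph{Wave Propagation,
Observation and Control in 1-d Flexible Multi-structures}, Springer,
2006.

\bibitem{GL} Q. Gu and T. Li, \emph{Exact boundary controllability for
quasilinear wave equations in a planar tree-like network of strings},
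Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{26} (2009),
2373--2384.

\bibitem{LLS} J. E. Lagnese, G. Leugering and E. J. P. G. Schmidt,
\emph{Modeling, Analysis and Control of Dynamic Elastic Multi-Link
Structures}, Birkh\"auser, 1994.

\bibitem{LW} T. Li and Y. Wang, \emph{Exact boundary controllability on a
planar tree-like network of vibrating strings with dynamical boundary
conditions}, J. Math. Study \textbf{51} (2018), 227--252.

\bibitem{M} L. Miller, \emph{Controllability cost of conservative
systems: resolvent condition and transmutation}, J. Funct. Anal.
\textbf{218} (2005), 425--444.

\bibitem{Ru} W. Rudin, \emph{Real and Complex Analysis}, 3rd ed.,
McGraw-Hill, 1987.

\bibitem{R} D. L. Russell, \emph{A unified boundary controllability
theory for hyperbolic and parabolic partial differential equations},
Stud. Appl. Math. \textbf{52} (1973), 189--211.

\bibitem{S} E. J. P. G. Schmidt, \emph{On the modelling and exact
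controllability of networks of vibrating strings}, SIAM J. Control Optim.
\textbf{30} (1992), 229--245.

\bibitem{TT} G. Tenenbaum and M. Tucsnak, \emph{New blow-up rates for
fast controls of Schr\"odinger and heat equations}, J. Differential
Equations \textbf{243} (2007), 70--100.

\bibitem{WM} F. Woittennek and H. Mounier, \emph{Controllability of
networks of one-dimensional second order p.d.e. -- an algebraic
approach}, arXiv:0804.1012.

\end{thebibliography}

\end{document}
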